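# WHAT CAN BE CONSISTENTLY ESTIMATED UNDER COVARIATE-DEPENDENT CENSORING

Claude

*Autonomous unpublished manuscript*

A lifetime $Y$ is right censored by a variable that is conditionally independent of it given a continuous covariate. We ask which functionals of the distribution of $Y$ have a consistent estimator when that distribution is identified but the dependence on the covariate obeys no uniform bound. On any family of densities that are positive exactly on a common interval, they are precisely the functionals that are continuous in total variation. All of these are estimated by substitution, starting from a histogram of Akritas's nearest neighbor estimator. No method estimates any other, even if the covariate distribution is known and the conditional laws are infinitely differentiable on the open quantile interval. For families with bounded likelihood ratios and support away from zero, this remains true under a suitable positive lower bound on the chance of escaping censoring. In contrast, if the covariate distribution is known and the *bivariate* density lies in a given $\sigma$-compact set, censoring does not reduce the class of consistently estimable real functionals. Finally, the coefficients of a correctly specified polynomial regression have no consistent estimator over the heteroscedastic models with smooth densities, sub-Gaussian response and bounded Kaplan–Meier variance.

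*AMS subject classifications.* 62G05, 62G20, 62J05, 62N02.

*Key words and phrases.* Nearest neighbor estimator, conditional Kaplan–Meier estimator, universal consistency, Baire category, censored regression.

## 1. Introduction

Akritas (1994) estimated the joint distribution of a fully observed covariate $X$ and a right censored lifetime $Y$, assuming that $Y$ and the censoring time $C$ are independent given $X$. His nearest neighbor estimator (NNE) averages local Kaplan–Meier estimators [Beran (1981); see also Cheng (1989)]. He proved it efficient and used it to extend least squares to censored data.

That theory carries two restrictions. The covariate is confined to a range on which certain derivatives are bounded (his Remark 2.2). The time axis is truncated, so that least squares estimates a truncated coefficient $\beta_T$. Later analyses of such estimators also rest on smoothness bounds [Van Keilegom (2004), Lopez (2011), Chen (2019)]. Without a covariate, consistency needs nothing of the kind: when the distribution is identified, the Kaplan–Meier integral of every integrable function is consistent [Stute and Wang (1993)]. Stute (1993) admitted covariates, but kept $C$ independent of $Y$.

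We ask what remains estimable in Akritas's model when these restrictions are lifted, and whether some other method can estimate anything that the NNE cannot.

For functionals of the distribution of $Y$ the answer is complete. Let $\mathcal F$ be any family of densities that are positive exactly on a common interval. A functional on $\mathcal F$ has a consistent estimator if and only if it is $L^1$-continuous, and then the NNE supplies one (Theorem 4.1). Consistency here is pointwise, with no rate and no uniformity. Necessity holds even for conditional laws that are infinitely differentiable in the covariate quantile $u\in(0,1)$, with no bound imposed near the endpoints.

For example, if $Y$ is known to be Weibull, its parameters can be estimated, but one cannot consistently decide whether it is exponential. A smooth density on $[1,2]$ with values in $[2/3,4/3]$ can be estimated in $L^1$ but not at a point, even when every subject has probability at least $1/8$ of never being censored.

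Two further theorems concern the bivariate distribution. If the covariate distribution is known and the bivariate density lies in a given $\sigma$-compact set, every real functional that is estimable without censoring remains estimable (Theorem 4.2). A regression model gives no such protection. An estimator of polynomial regression coefficients that is consistent for smooth laws with bounded response must fail at some smooth law with constant regression, arbitrarily light tails and bounded Kaplan–Meier variance (Theorem 5.1). In that class, no rule for letting $T$ grow yields a consistent estimator of $\beta$.

The closest earlier results are those of Ritov and Bickel (1990) and Robins and Ritov (1997); see also Aronow et al. (2021). They exclude rates of convergence and uniform consistency, for functionals that do have consistent estimators. With complete data, discontinuity obstructs uniform inference but usually not consistency [Bahadur and Savage (1956), Donoho (1988)]. Maclaren and Nicholson (2019) advocate continuity as part of the *definition* of estimability; here it follows from consistency alone.

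Topological criteria for consistency go back to Le Cam and Schwartz (1960) and Dembo and Peres (1994). Boeken et al. (2026) used Baire's theorem to show that conditional independence has no consistent test with open decision regions. They recovered testability by restricting just one of the two conditional distributions, as Theorem 4.2 also does. In our problem conditional independence is assumed, and all measurable procedures are allowed.

The negative results combine Baire's theorem, or a direct diagonal argument, with two known ideas. Dependent censoring can be indistinguishable from independent censoring [Tsiatis (1975), Peterson (1976)]. Dependence can also be hidden in the fine structure of a continuous covariate [Robins and Ritov (1997), Shah and Peters (2020)]. The work lies in doing this near every law while holding the marginal density, or the regression function, exactly fixed. The form of Theorem 4.1 was suggested by a theorem of Brattka and Hertling (2002) on real numbers represented by sequences that converge at no known rate.

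Section 2 fixes the notation. Section 3 shows that the NNE is universally consistent, Section 4 contains the two characterizations, and Section 5 treats regression. Open questions are listed in Section 6.

## 2. Assumptions and definitions

We observe $n$ independent copies of $(X,Z,\delta)$, where $Z=Y\wedge C$ and $\delta=I(Y\le C)$. Let $G$ be the distribution function of $X$ and put $U=G(X)$. Fix an interval $J=(t_0,t_1)$ with $0\le t_0<t_1\le\infty$. Let $\mu$ be Lebesgue measure on $(0,\infty)$ plus a unit atom at $\infty$, and write $1_\infty$ for the $\mu$-density of that atom. The symbol $\|\cdot\|$ denotes an $L^1$ norm.

**A1.** $G$ is continuous. Given $U=u$, the variables $Y$ and $C$ are independent, $Y$ has a density $p_u$ on $J$, and $C$ has a $\mu$-density $c_u$. Their survival functions are $S_u$ and $L_u$, and $L_u(t)>0$ for all $t<t_1$.

A family $P=(p_u,c_u)_{0<u<1}$ satisfying A1 is called a *law*. Its *marginal* is the density $f=\int_0^1p_u\,du$ of $Y$. Consistency always means convergence in probability at each law under consideration.

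Let $N_i$ be the set of indices whose covariate rank is within $k=k_n$ of the rank of $X_i$. Let $\widehat S_i$ and $\widehat L_i$ be the Kaplan–Meier estimators for $Y$ and $C$ computed from $N_i$. The NNE is

$$\widehat S(x,y)=n^{-1}\sum_{i=1}^n\widehat S_i(y)I(X_i>x).$$

It gives the point $(X_i,Z_j)$ the mass

$$w_{ij}=\frac{\delta_jI(j\in N_i)}{n|N_i|\widehat L_i(Z_j-)}. \tag{2.1}$$

Put $w_j=\sum_iw_{ij}$, so that $\sum_jw_j\le1$. Let $\widehat f_n$ be the histogram of the masses $w_j$ at the points $Z_j$, with bins $[lb_n,(l+1)b_n)$, $l\ge0$.

**A2.** $k\to\infty$, $k/n\to0$, $b_n\to0$ and $nb_n\to\infty$.

Throughout, $\mathcal F$ is a nonempty family of densities on $J$, each positive almost everywhere on $J$, with the $L^1$ metric. Fix a sequence dense in $\mathcal F$. Let $\widetilde f_n$ be its first member whose distance from $\widehat f_n$ is within $1/n$ of the infimum.

The negative results of Section 4 hold in a smaller model.

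**A3.** The map $u\mapsto(p_u,c_u)$ is infinitely differentiable from $(0,1)$ into $L^1(J)\times L^1(\mu)$, and $c_u(\infty)>0$ for all $u$.

Let $\mathcal P_\varepsilon(f)$ be the set of laws satisfying A3 that have marginal $f$ and $c_u(\infty)\ge\varepsilon$ for all $u$. Let $\mathcal P_\varepsilon(\mathcal F)$ be the union of these sets over $f\in\mathcal F$.

**A4.** One of the following holds:

(i) $\varepsilon=0$;

(ii) $t_0>0$, there is $K\ge2$ with $f\le Kg$ for all $f,g\in\mathcal F$, and $0<\varepsilon\le1/(2K^2)$.

In Sections 4 and 5 we take $G$ to be known, so that the observations are $(U,Z,\delta)$. This strengthens the negative results, and $\widetilde f_n$ does not use $G$.

We say that a set $O$ of distributions *imitates* a distribution $Q$ if

$$\inf_{P\in O}|E_P\phi-E_Q\phi|=0$$

for every $n$ and every measurable $[0,1]$-valued function $\phi$ of $n$ observations.

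## 3. Universal consistency

If $L_u$ were known, one would use the weights $w_j^*=\delta_j/[nL_{U_j}(Z_j)]$. The NNE reproduces them without any smoothness condition, in the spirit of Stone (1977).

**THEOREM 3.1.** *Under* A1 *and* A2,

$$E\sum_{j=1}^n|w_j-w_j^*|\to0\qquad\text{and}\qquad E\|\widehat f_n-f\|\to0.$$

*In particular, $\|\widetilde f_n-f\|\to0$ in probability whenever $f\in\mathcal F$.*

Only a one-sided bound on a single weight is needed.

**LEMMA 3.1.** *Under* A1 *and* A2, $E(nw_1^*-nw_1)_+\to0$.

This lemma and Lemmas 4.1, 4.3 and 5.1 are proved in Appendix B.

**PROOF OF THEOREM 3.1.** By A1, $E[\delta\varphi(U,Z)/L_U(Z)]=E\varphi(U,Y)$ for every $\varphi\ge0$. Hence $E\sum w_j^*=1\ge\sum w_j$. As in Scheffé's lemma,

$$E\sum_j|w_j-w_j^*|\le2E\sum_j(w_j^*-w_j)_+=2E(nw_1^*-nw_1)_+\to0.$$

Let $f_n^*$ be the histogram formed with the $w_j^*$. Then $\|\widehat f_n-f_n^*\|\le\sum|w_j-w_j^*|$. Also $Ef_n^*$ is the binwise average of $f$, which tends to $f$ in $L^1$.

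Fix $M$ and consider the observations with $Z_j\le M$ and $L_{U_j}(Z_j)\ge1/M$. The mass they give a bin $B$ has variance at most $MP(Y\in B)/n$. Applying Cauchy–Schwarz over the bins, and bounding the other observations in mean, gives

$$E\|f_n^*-Ef_n^*\|\le\Big[\frac{M(M/b_n+1)}n\Big]^{1/2}+2P\big(Y>M\text{ or }L_U(Y)<1/M\big).$$

Let $n\to\infty$ and then $M\to\infty$. Finally, $\|\widetilde f_n-f\|\le2\|\widehat f_n-f\|+1/n$ for $f\in\mathcal F$. □

## 4. Optimality of the NNE and the estimable functionals

We now show that substitution of $\widetilde f_n$ estimates every functional of the marginal that can be estimated at all.

**THEOREM 4.1.** *Let* A2 *and* A4 *hold, and let $\theta$ map $\mathcal F$ into a separable metric space. The following are equivalent.*

(a) *$\theta$ is continuous on $\mathcal F$.*

(b) *$\theta(\widetilde f_n)$ is consistent at every law with marginal in $\mathcal F$.*

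(c) *Some estimator of $\theta(f)$ is consistent at every law in $\mathcal P_\varepsilon(\mathcal F)$.*

**COROLLARY 4.1.** *Let* A4 *hold, and consider the model $\mathcal P_\varepsilon(\mathcal F)$.*

(i) *Let $\mathcal F_0\subset\mathcal F$ and $0\le\alpha<1$. There are tests of $f\in\mathcal F_0$ whose rejection probability has upper limit at most $\alpha$ at each null law, and limit $1$ at each other law, if and only if $\mathcal F_0$ is both open and closed in $\mathcal F$.*

(ii) *Let $\theta$ be real and $0\le\alpha<1/2$. There are confidence intervals whose length tends to zero in probability, and whose coverage has lower limit at least $1-\alpha$, at each law if and only if $\theta$ is locally constant on $\mathcal F$.*

**REMARK 4.1.** Quantiles and integrals of bounded functions are continuous, hence estimable. On the family of all positive densities that integrate $|\varphi|$, the functional $\int\varphi f$ is continuous only if $\varphi$ is essentially bounded. The Weibull example of Section 1 falls under A4(i). The density example falls under A4(ii), with $J=(1,2)$, $K=2$ and $\varepsilon=1/8$. In that example there is also no shrinking, pointwise valid 95% confidence interval for $P(Y>3/2)$.

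**REMARK 4.2.** When $\varepsilon>0$, some restriction on $\mathcal F$ is necessary. By Theorem 3.1 and dominated convergence, $\sum_j\min\{w_j,1/(n\varepsilon)\}Z_j$ is then consistent for every finite mean, although the mean is discontinuous.

For the proofs, fix $f\in\mathcal F$. Let $\mathcal M$ be defined like $\mathcal P_\varepsilon(f)$, except that the positivity requirements on $L_u$ and $c_u(\infty)$ are dropped and only $c_u(\infty)\ge\varepsilon$ is kept. Give it the topology of uniform convergence of each derivative on compact subsets of $(0,1)$.

Convergence in this topology implies $\int(\|p_u^{(m)}-p_u\|+\|c_u^{(m)}-c_u\|)\,du\to0$, by bounded convergence. Hence $\mathcal M$ is a closed subset of a Fréchet space, and $P\mapsto E_P\phi$ is continuous on it for every bounded statistic $\phi$. The subset $\mathcal P_\varepsilon(f)$ is a $G_\delta$. It is dense, because $c_u$ can be mixed with a small multiple of $1_\infty$.

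**LEMMA 4.1.** *Let* A4 *hold and let $f_j\to f$ in $\mathcal F$. Every nonempty open subset of $\mathcal M$ imitates some law in $\bigcup_j\mathcal P_\varepsilon(f_j)$.*

**LEMMA 4.2.** *Let* A4 *hold and let $f_j\to f$ in $\mathcal F$. Suppose the $[0,1]$-valued statistics $\phi_n$ satisfy $\limsup_nE_Q\phi_n\ge\gamma$ for every $Q\in\bigcup_j\mathcal P_\varepsilon(f_j)$. Then $\limsup_nE_P\phi_n\ge\gamma$ for all $P$ in a dense $G_\delta$ subset of $\mathcal P_\varepsilon(f)$.*

**PROOF.** The sets

$$O_m=\{P\in\mathcal M: E_P\phi_n>\gamma-1/m\text{ for some }n\ge m\}$$

are open. Given a nonempty open set $O$, take the law $Q$ of Lemma 4.1 and an $n\ge m$ with $E_Q\phi_n>\gamma-1/m$. Since $O$ imitates $Q$, it meets $O_m$. Thus each $O_m$ is dense, and Baire's theorem applies to $\mathcal P_\varepsilon(f)\cap\bigcap_mO_m$. □

**PROOF OF THEOREM 4.1.** Theorem 3.1 gives (a) ⇒ (b), and (b) ⇒ (c) is immediate. Suppose that $T_n$ is as in (c) and that (a) fails. Then there are $f_j\to f$ and $\eta>0$ with $\operatorname{dist}(\theta(f_j),\theta(f))>2\eta$ for all $j$. Put

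$$\phi_n=I\{\operatorname{dist}(T_n,\theta(f))>\eta\}.$$

Consistency gives $E_Q\phi_n\to1$ on each $\mathcal P_\varepsilon(f_j)$ and $E_P\phi_n\to0$ on $\mathcal P_\varepsilon(f)$. This contradicts Lemma 4.2. □

**PROOF OF COROLLARY 4.1.** For sufficiency, use the test $I(\widetilde f_n\notin\mathcal F_0)$ and the one-point interval $\{\theta(\widetilde f_n)\}$.

For necessity in (i), suppose that alternatives converge to a null density. Lemma 4.2, applied to the tests with $\gamma=1$, contradicts the level. If null densities converge to an alternative, apply it to one minus the tests with $\gamma=1-\alpha$.

For (ii), suppose that $f_j\to f$ and $\theta(f_j)\ne\theta(f)$ for all $j$. Let $\phi_n$ indicate that the interval misses $\theta(f)$. Lemma 4.2 applies with $\gamma=1-\alpha>\alpha$ and contradicts the coverage on $\mathcal P_\varepsilon(f)$. □

Theorem 4.1 applies even to compact parametric families of marginals. Compactness imposed on the bivariate density has the opposite effect, with no assumption on the censoring beyond A1.

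**THEOREM 4.2.** *Let $G$ be known. Let $\mathcal B$ be a set of densities $p=(p_u)$ of $(U,Y)$ that is contained in a countable union of compact subsets of $L^1((0,1)\times J)$. For $\theta:\mathcal B\to\mathbb R$ the following are equivalent.*

(a) *$\theta$ is a pointwise limit of a sequence of continuous functions on $\mathcal B$.*

(b) *Some estimator of $\theta(p)$ is consistent at every law with $p\in\mathcal B$.*

(c) *$\theta$ has a consistent estimator on $\mathcal B$ from uncensored samples.*

The reason is that in such a model the error of an estimator can be bounded from the data.

**LEMMA 4.3.** *For $\mathcal B$ as in Theorem 4.2, there are statistics $\widehat p_n$ and $\widehat r_n$, each taking finitely many values for each $n$, such that at every law with $p\in\mathcal B$,*

$$\widehat r_n\to0\text{ in probability}\qquad\text{and}\qquad P(\|\widehat p_n-p\|\le\widehat r_n)\to1.$$

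**PROOF OF THEOREM 4.2.** Taking $C=\infty$ gives (b) ⇒ (c). If $T_n$ is as in (c), the functions $p\mapsto\tan(E_p\arctan T_n)$ are continuous and converge to $\theta$. This gives (a).

Suppose that $\theta=\lim\theta_m$ with each $\theta_m$ continuous. Put $\widehat{\mathcal B}=\{q\in\mathcal B:\|q-\widehat p_n\|\le\widehat r_n\}$. Let $\widehat m$ be the largest $m\le n$ for which $\theta_m$ oscillates by at most $1/m$ on $\widehat{\mathcal B}$. Estimate $\theta$ by the value of $\theta_{\widehat m}$ at a preselected point of $\widehat{\mathcal B}$, or by $0$ if this is undefined.

With probability tending to one, $\widehat{\mathcal B}$ contains $p$, and its diameter tends to zero in probability. Continuity of each $\theta_m$ therefore gives $\widehat m\to\infty$ in probability. When $p\in\widehat{\mathcal B}$ and $\widehat m$ is defined, the error is at most $1/\widehat m+|\theta_{\widehat m}(p)-\theta(p)|$. This proves (b). □

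## 5. Application to least squares estimation

The proof of Theorem 4.1 exploits an end of the covariate range. For regression the tail of the time axis is enough, and the laws can be smooth up to the boundary.

Let $X=U$ and $J=(0,\infty)$, and fix a degree $D\ge0$. Let $\mathcal R$ be the class of laws for which:

- $p_x(y)$ and $L_x(y)$ are jointly infinitely differentiable on $[0,1]\times[0,\infty)$, with $L>0$ there;
- $E(Y\mid X=x)$ is a polynomial of degree at most $D$.

The error distribution may depend on $x$. These laws satisfy assumptions LS1–LS3 of Akritas (1994). Let $\mathcal R_b$ be the subclass in which $Y$ is bounded. The variance associated with the Kaplan–Meier mean at $x$ is

$$\sigma^2(x)=\int_0^\infty\Big[\int_t^\infty S_x(y)\,dy\Big]^2\frac{p_x(t)}{S_x(t)^2L_x(t)}\,dt, \tag{5.1}$$

with $0/0=0$. It equals $\operatorname{Var}(Y\mid X=x)$ when there is no censoring.

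**THEOREM 5.1.** *Let $\widehat g_n$ be any estimator of the regression polynomial that is consistent on $\mathcal R_b$. Let $\overline S:[2,\infty)\to(0,1]$ be nonincreasing. There is a law $P\in\mathcal R$ such that, for all $x$,*

$$E(Y\mid X=x)=1,\qquad S_x(y)\le\overline S(y)\ \text{ for }y\ge2,\qquad\sigma^2(x)\le1,$$

*and which has the following property. For every polynomial $\rho$ of degree at most $D$ that is nonnegative on $[0,1]$, a subsequence of $\widehat g_n$ converges to $1+\rho$ in $P$-probability.*

Taking $\overline S(y)=e^{-y^2}$ gives the next statement, because the class it describes contains both $\mathcal R_b$ and $P$.

**COROLLARY 5.1.** *No estimator of the regression coefficients is consistent at all laws in $\mathcal R$ for which $E(e^{Y^2/2}\mid X=x)$ and $\sigma^2(x)$ are bounded functions of $x$.*

**REMARK 5.1.** Akritas's least squares estimator, untruncated or with truncation points $T_n\to\infty$, satisfies the hypothesis under A2. Indeed $\max_i\max_{j\in N_i}|X_i-X_j|\to0$ in probability, so for bounded $Y$ Theorem 3.1 gives $\sum_{i,j}w_{ij}X_i^lZ_j\to E(X^lY)$. For $D=1$, at the law of Theorem 5.1 the true slope is zero and every real number is a subsequential limit of its estimate.

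The theorem has no counterpart for responses missing at random, where least squares on the complete cases is consistent in a correct regression model. Note also that the laws in $\mathcal R_b$ need not obey the envelope $\overline S$, and that the bounds in Corollary 5.1 may depend on the law.

For the proof, say that a law has *horizon* $T$ if $p_x(t)$ and $\partial_tL_x(t)$ vanish for all $x$ and all $t\ge T$. Let $\mathcal R_0$ consist of the laws in $\mathcal R$ that have a finite horizon, have regression function $1$, and satisfy

$$\sup_{x,\,y\ge2}S_x(y)/\overline S(y)<1,\qquad\sup_x\sigma^2(x)<1.$$

**LEMMA 5.1.** *Let $P\in\mathcal R_0$ have horizon $T\ge2$. Let $\rho$ be a polynomial of degree at most $D$ that is positive on $[0,1]$, let $r\ge1$ be an integer, and let $\eta>0$. Let $O$ be the set of $P'\in\mathcal R_0$ such that*

$$L'=L\text{ on }[0,1]\times[0,T],\qquad\sup_x\|p_x'-p_x\|\le\eta,\qquad\|p'-p\|_{C^r([0,1]\times[0,T])}\le\eta.$$

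*Then $O$ imitates a law $Q\in\mathcal R_b$ with regression function $1+\rho$.*

**PROOF OF THEOREM 5.1.** Let $\rho_1,\rho_2,\dots$ list the polynomials of degree at most $D$ that have rational coefficients and are positive on $[0,1]$, each infinitely often. Let $P_0$ have no censoring and a fixed smooth response density, symmetric about $1$ and supported in $[1/2,3/2]$. Put $n_0=1$ and $T_0=1$.

Given $P_{j-1}\in\mathcal R_0$, choose a horizon $T_j\ge T_{j-1}+1$ for it. Apply Lemma 5.1 with $\rho_j$, $r=j$ and $\eta=2^{-j}/n_{j-1}$, obtaining $O$ and $Q$. By consistency at $Q$, there is $n_j>n_{j-1}$ for which the event

$$E_j=\Big\{\sup_{0\le x\le1}|\widehat g_{n_j}(x)-1-\rho_j(x)|\le1/j\Big\}$$

has $Q$-probability greater than $1-2^{-j}$. By imitation, the same holds for some $P_j\in O$.

The densities $p^{(j)}$ converge in $L^1$ uniformly in $x$, and with all derivatives on compact sets. The functions $L^{(j)}$ do not change on any given compact set once $j$ is large. The limits therefore define a smooth law $P$ with $L>0$ and $S_x\le\overline S$ on $[2,\infty)$.

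Under each $P_j$ the conditional variance is at most $\sigma^2(x)<1$. By uniform integrability, the integrals $\int_t^\infty S_x^{(j)}$ converge to $\int_t^\infty S_x$. Hence the limiting conditional mean is $1$, and Fatou's lemma in (5.1) gives $\sigma^2(x)\le1$.

Finally, $L=L^{(j)}$ on $[0,T_{j+1}]$, which contains the support of $p_x^{(j)}$, and $\sup_x\|p_x-p_x^{(j)}\|\le2^{-j}/n_j$. The distributions of $n_j$ observations under $P$ and $P_j$ thus differ by at most $2^{-j}$ in $L^1$. Therefore $P(E_j)\to1$. Given $\rho$, take indices $j\to\infty$ along which $\rho_j\to\rho$. □

## 6. Further research

1. Theorems 4.1 and 4.2 describe two extremes. We have no intrinsic description of the estimable functionals of the bivariate density on a general model that is not $\sigma$-compact. Theorem 5.1 is one result in that range.

2. When $c_u(\infty)$ is bounded below but likelihood ratios in $\mathcal F$ are unbounded, Remark 4.2 shows that some discontinuous functionals become estimable. It remains to determine which ones.

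3. The law in Theorem 5.1 has bounded derivatives on every bounded time range. We do not claim that it satisfies the global integrability condition A2(ii) of Akritas (1994), or the tail condition in his Remark 5.1. The referee's conjecture recorded in that remark is therefore not decided here.

## APPENDIX A

**Approximation results.** The first proposition says that a sample of fixed size cannot detect sufficiently rapid alternation in the covariate.

**PROPOSITION A.1.** *Let $h_1,\dots,h_B$ be integrable on $(0,1)\times\mathcal W$, where $\mathcal W$ is a $\sigma$-finite measure space. Let $\chi_{bm},\chi_b:(0,1)\to[0,1]$ satisfy $\int_A\chi_{bm}\to\int_A\chi_b$ as $m\to\infty$, for every interval $A$. Then, for every $n$ and every bounded measurable $\phi$,*

$$\int\phi\prod_{i=1}^n\sum_b\chi_{bm}(u_i)h_b(u_i,w_i)\longrightarrow\int\phi\prod_{i=1}^n\sum_b\chi_b(u_i)h_b(u_i,w_i).$$

**PROOF.** Expand the product and integrate out the $w_i$. Each of the finitely many terms has the form $\int\Phi(u_1,\dots,u_n)\prod_i\chi_{b_im}(u_i)\,du$, with $\Phi$ integrable and independent of $m$. Convergence holds when $\Phi$ is the indicator of a box. The span of these indicators is dense in $L^1$, and the products are bounded by one. □

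The second says that dependent censoring can be imitated by conditionally independent censoring without changing the marginal. The set $\mathcal M$ is that of Section 4.

**PROPOSITION A.2.** *Let $0<\kappa<1/2$. Let $R$ be a distribution of $(U,Y,C)$ under which $U$ is uniform, $(Y,C)$ has conditional densities $r_u$, $Y$ has density $f$, and $R(C=\infty\mid U,Y)\ge\varepsilon$. Suppose that $r_u=p_u\otimes c_u$ for $u>\kappa$, with $(p_u,c_u)$ infinitely differentiable there. Then the members of $\mathcal M$ that equal $(p_u,c_u)$ for $u\ge2\kappa$ imitate $R$.*

**PROOF.** Fix $n$ and $\phi$. We make three successive approximations. Each preserves the marginal $f$ and changes $E\phi$ by as little as we please.

*Finite mixtures.* Partition $(0,\kappa]$ and $J$ into finitely many intervals $A_a$ and $J_b$. Put $q_{ab}=R(Y\in J_b\mid U\in A_a)$. When $q_{ab}>0$, let $p_{ab}$ and $c_{ab}$ be the conditional densities of $Y$ and $C$ given $(U,Y)\in A_a\times J_b$. Then $c_{ab}(\infty)\ge\varepsilon$. Replace $r_u$ on $A_a$ by $\sum_bq_{ab}\,p_{ab}\otimes c_{ab}$.

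To bound the change, let $\rho(u,y)$ be the density of $(U,Y)$, and let $\gamma(u,y)\in L^1(\mu)$ be the conditional density of $C$. On $u\le\kappa$ the old density is $\rho\gamma$ and the new one is $\bar\rho\bar\gamma$. Here $\bar\rho$ is the average of $\rho$ over $u\in A_a$, and $\bar\gamma$ is the $R$-conditional expectation of $\gamma$ given the cell. The $L^1$ change is at most $\|\bar\rho-\rho\|+\int\rho\,\|\bar\gamma-\gamma\|$. By martingale convergence, this tends to zero along refining partitions that generate the Borel sets.

*Alternation.* Cut each $A_a$ into $m$ equal intervals. Cut each of these into pieces in the proportions $q_{ab}$, and use $p_{ab}\otimes c_{ab}$ on the $b$th piece. Now $Y$ and $C$ are conditionally independent. By Proposition A.1, the change in $E\phi$ tends to zero as $m\to\infty$.

*Smoothing.* The resulting pair of densities, say $\xi_u$, is smooth except at finitely many points of $(0,\kappa]$. Take a smooth $\chi:(0,1)\to[0,1]$, compactly supported in $(0,2\kappa)$ and equal to one near those points. Let $K_h$ be a smooth symmetric density supported in $[-h,h]$, and put

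$$\widetilde\xi_u=\xi_u+\chi(u)\int K_h(u-v)\chi(v)(\xi_v-\xi_u)\,dv.$$

This is an average of values of $\xi$, so it is a pair of densities whose atom at infinity is at least $\varepsilon$. It equals $\xi_u$ for $u\ge2\kappa$. By antisymmetry, $\int\widetilde\xi_u\,du=\int\xi_u\,du$. For small $h$, the coefficient $1-\chi\,(K_h*\chi)$ of $\xi_u$ vanishes near the exceptional points, so $\widetilde\xi$ is smooth. Thus $\widetilde\xi\in\mathcal M$, and $\int\|\widetilde\xi_u-\xi_u\|\,du\to0$ as $h\to0$. □

## APPENDIX B

**Proofs of the lemmas.**

**PROOF OF LEMMA 3.1.** Let $h_u$ be the conditional density of $(Z,\delta)$. Following Devroye (1981), we argue at Lebesgue points. Condition on $(U_1,Z_1,\delta_1)=(u,z,1)$, where $u$ is a Lebesgue point of the $L^1$-valued map $v\mapsto h_v$ and $S_u(z)L_u(z)>0$. Almost every such triple has these properties.

With probability tending to one, each of $(u-3k/n,u)$ and $(u,u+3k/n)$ contains at least $2k$ sample points. On this event exactly $2k+1$ windows contain observation 1. Each has $2k+1$ members, all within $3k/n$ of $u$. Index these windows by the rank $d\in\{-k,\dots,k\}$ of their center relative to observation 1.

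By the Lebesgue point property,

$$\Gamma_n=\sum_{j\ge2}I(|U_j-u|\le3k/n)\,\|h_{U_j}-h_u\|$$

has expectation $o(k)$. Given the covariates, each empirical subsurvival function of window $d$, at a fixed time, has variance at most $1/(2k+1)$. Its mean is within $(1+\Gamma_n)/(2k+1)$ of the corresponding function of $h_u$. The limits are continuous and monotone, so for any sequence $d=d_n$ the convergence is uniform in time, in probability.

The product-limit map is continuous for uniform convergence of subsurvival functions on $[0,z]$, provided that the limiting probability of being at risk at $z$ is positive [Gill and Johansen (1990)]. Thus the censoring estimator of window $d$ satisfies $\widehat L^{(d)}(z-)\to L_u(z)$ in probability, uniformly in $d$.

By (2.1), on the event above $nw_1$ is the average of the $1/\widehat L^{(d)}(z-)$. Convexity and bounded convergence show that the conditional expectation of $(1/L_u(z)-nw_1)_+$ tends to zero. Since $(nw_1^*-nw_1)_+\le\delta_1/L_{U_1}(Z_1)$, which has mean one, dominated convergence completes the proof. □

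**PROOF OF LEMMA 4.1.** We construct a law $Q$ with marginal $f_j$ and a dependently censored distribution $R$ with marginal $f$ that generate the same data. Proposition A.2 then shows that the open set imitates $R$.

*Step 1: a part common to the two marginals.* Let $O$ be the open set, and choose $P\in O\cap\mathcal P_\varepsilon(f)$. Mixing each $p_u$ with a little of $f$, we may assume $p_u\ge\lambda f$ for some $\lambda>0$. There is $\kappa\in(0,1/8)$ such that $O$ contains every member of $\mathcal M$ that is close enough to $P$, in finitely many derivatives, on $[4\kappa,1-4\kappa]$.

Put $\eta=\lambda\kappa/4$ and $E_j=\{y\in J:|f_j/f-1|\le\eta\}$. Then $\int_{E_j}f\to1$. For large $j$, define a positive, integral-preserving operator on $L^1(J)$ by

$$\Pi_jg=gI_{E_j}+\Big(\int_{J\setminus E_j}g\Big)\frac{fI_{E_j}}{\int_{E_j}f}.$$

Since $f>0$ almost everywhere, $\Pi_jg\to g$ for each $g$, and hence uniformly on compact subsets of $L^1$. We may therefore fix $j$ so large that, with $\Pi=\Pi_j$ and $E=E_j$, the following two statements hold:

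$$\text{every member of }\mathcal M\text{ equal to }(\Pi p_u,c_u)\text{ for }u\ge4\kappa\text{ lies in }O, \tag{B.1}$$

and $(1-4\eta)/\int_Ef\le1-2\eta$.

Let $\omega:(0,1)\to[0,1]$ be smooth, equal to $1$ on $(0,\kappa]$ and to $0$ on $[2\kappa,1)$. Put $\Omega=\int\omega$. Since $\int(1-\omega)p_u\,du\le(1-4\eta)f$ and $\Pi f=fI_E/\int_Ef$,

$$f^\circ:=\int(1-\omega(u))\,\Pi p_u\,du\le(1-2\eta)fI_E.$$

Set $d=f-f^\circ$ and $\widetilde d=f_j-f^\circ$. Both have integral $\Omega$. On $E$ we have $d\ge2\eta f$ and $|\widetilde d-d|\le\eta f$. Thus both are positive almost everywhere, and

$$\widetilde d/d\in[1/2,3/2]\ \text{ on }E,\qquad\widetilde d/d=f_j/f\ \text{ off }E. \tag{B.2}$$

*Step 2: distributing $\widetilde d$ over the covariate.* Partition $J$, up to a null set, into finitely or countably many sets $B_i$ of positive measure such that $y>a_i$ and $\widetilde d\le M_id$ on $B_i$. Here $a_i>0$ is nonincreasing and $M_i\ge1$ is nondecreasing, both defined for all $i\ge1$. Successive differences of the sets $\{y>1/l,\ \widetilde d\le ld\}$ provide such a partition. Under A4(ii), use instead the single set $B_1=J$, with $a_i=t_0$ and $M_i=K$, as (B.2) permits. Put

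$$m_i=\int_{B_i}\widetilde d,\qquad g_i=\widetilde dI_{B_i}/m_i.$$

There is a smooth, locally finite partition of unity $(\zeta_i)$ on $(0,1)$ with $\int\omega\zeta_i=m_i$ and $\zeta_i\zeta_l=0$ for $|i-l|\ge2$. To obtain it, cut $(0,\Omega]$ from right to left into intervals of lengths $m_1,m_2,\dots$. Smooth their indicators by transitions that are symmetric about the cut points and lie in disjoint small neighborhoods of them. This preserves their integrals. Then compose with $u\mapsto\int_0^u\omega$.

Define

$$g_u=\sum_i\zeta_i(u)g_i,\qquad e_u=\sum_i\frac{\zeta_i(u)}{2M_{i+1}},\qquad v=\int\omega(u)e_ug_u\,du.$$

Then $\int\omega g_u\,du=\widetilde d$. Wherever $\zeta_i(u)>0$ we have $e_u\le1/(2M_i)$, so $v\le d/2$. Hence

$$g^*=\frac{d-v}{\int\omega(u)(1-e_u)\,du}$$

is a probability density. Put

$$s_u(y,c)=g^*(y)\sum_i\zeta_i(u)\frac{I(0<c<y\wedge a_{i+1})}{y\wedge a_{i+1}},\qquad\ell_u(c)=\int s_u(y,c)\,dy.$$

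Under $s_u$ we have $C<Y$. The same holds under $g_u\otimes\ell_u$, because $a_{l+1}\le a_i$ whenever $\zeta_i(u)\zeta_l(u)>0$. Thus both $s_u$ and $g_u\otimes\ell_u$ produce a censored observation with density $\ell_u$.

*Step 3: the two distributions.* Define $Q$ by

$$p_u^Q=(1-\omega(u))\,\Pi p_u+\omega(u)g_u,$$

$$c_u^Q=(1-\omega(u/2))\,c_u+\omega(u/2)\,[e_u1_\infty+(1-e_u)\ell_u].$$

This law satisfies A3 and has marginal $f^\circ+\widetilde d=f_j$. Under A4(ii), $e_u=1/(2K)\ge\varepsilon$. So $Q\in\mathcal P_\varepsilon(f_j)$ in both cases. Define $R$ by

$$r_u=(1-\omega(u))\,\Pi p_u\otimes c_u^Q+\omega(u)\,[e_u\,g_u\otimes1_\infty+(1-e_u)s_u]. \tag{B.3}$$

Its marginal is $f^\circ+v+(d-v)=f$. Where $\omega(u)>0$ we have $\omega(u/2)=1$. Therefore $r_u$ differs from $p_u^Q\otimes c_u^Q$ only in having $s_u$ in place of $g_u\otimes\ell_u$. By Step 2, $R$ and $Q$ give the same distribution to $(U,Z,\delta)$.

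It remains to check that $R(C=\infty\mid U,Y)\ge\varepsilon$, which is trivial under A4(i). Under A4(ii), the bracket in (B.3) has $Y$-density $d/\Omega$. Within it, the conditional probability of $C=\infty$ given $Y$ is $\widetilde d/(2Kd)$, which is at least $1/(2K^2)$ by (B.2). The other component of (B.3) has $c_u^Q(\infty)\ge\varepsilon$.

Proposition A.2 now applies with $2\kappa$ in place of $\kappa$. By (B.1), $O$ imitates $R$, and hence $Q$. □

**PROOF OF LEMMA 4.3.** Let $(x_r,t_r)$, $r\ge1$, enumerate the rational points of $(0,1)\times J$. For a candidate density $\bar p=(\bar p_u)$, with conditional survival functions $\bar S_u$, put

$$V_r(\bar p)=I(U\le x_r)\big[\delta I(Z\le t_r)\bar S_U(Z)-1+\bar S_U(Z\wedge t_r)\big],$$

$$\Delta(\bar p)=\sum_r2^{-r}|EV_r(\bar p)|.$$

Then $|V_r|\le1$, and $\Delta$ is 1-Lipschitz in $L^1$. Moreover,

$$EV_r(\bar p)=\int_0^{x_r}\!\!\int_0^{t_r}L_u\,(\bar S_up_u-S_u\bar p_u)\,dt\,du.$$

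So $\Delta(p)=0$. Conversely, if $\Delta(\bar p)=0$, then $\bar S_up_u=S_u\bar p_u$ almost everywhere. For almost every $u$, the ratio $\bar S_u/S_u$ is then equal to one wherever $S_u>0$. By continuity and monotonicity, $\bar p=p$.

Let $\widehat\Delta$ be defined with sample means in place of expectations. Then $E|\widehat\Delta(\bar p)-\Delta(\bar p)|\le n^{-1/2}$.

Cover $\mathcal B$ by nonempty compact sets $\mathcal K_1\subset\mathcal K_2\subset\cdots$ of densities with uniform first marginal. Choose finite $1/l$-nets $\mathcal N_{il}\subset\mathcal K_i$. Let $l=l_n\to\infty$ so slowly that $l\sum_{i\le l}|\mathcal N_{il}|=o(n^{1/2})$. By Markov's inequality, with probability tending to one,

$$|\widehat\Delta-\Delta|\le1/l\quad\text{on }\bigcup_{i\le l}\mathcal N_{il}. \tag{B.4}$$

Let $\widehat{\mathcal N}$ be the first nonempty set among $\{\bar p\in\mathcal N_{il}:\widehat\Delta(\bar p)\le2/l\}$, $i\le l$. Let $\widehat p_n$ be its first member, and put $\widehat r_n=\operatorname{diam}\widehat{\mathcal N}+1/l$. Use fixed values if all these sets are empty.

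Let $i_0$ be the least index with $p\in\mathcal K_{i_0}$. For $i<i_0$, the function $\Delta$ has a positive minimum on $\mathcal K_i$. Hence, for large $n$ and on (B.4), the set $\widehat{\mathcal N}$ comes from the index $i_0$ and contains a point within $1/l$ of $p$. It also lies in $\{\bar p\in\mathcal K_{i_0}:\Delta(\bar p)\le3/l\}$, which shrinks to $\{p\}$ by compactness. Both assertions follow. □

**PROOF OF LEMMA 5.1.** We attach a small tail to the response. It comes in two types with equal means, and pooling their censored observations suggests a much larger mean.

*Step 1: the tails.* Let $\nu_{a,w}$ be a smooth density, symmetric about $a$ and supported in $[a-w,a+w]$. Put $A=T+2$ and $\lambda=1/(2A-1)$, so that $(1-\lambda)/2+\lambda A=1$. For a large $M>2A$, set

$$e=M^{-2}\,\overline S(M+1),\qquad\zeta=\frac{e(M-A)}{1-e},\qquad\alpha(x)=\frac{2\rho(x)}{\lambda(M-A)}.$$

For $0<w<\zeta/4$, the densities

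$$\tau_0=(1-e)\nu_{A-\zeta,\,\zeta/4}+e\,\nu_{M,1},\qquad\tau_1=\nu_{A,w}$$

are supported in $(T,M+1]$. Both have mean $A$ and variance at most $2$.

Let $N$ be the distribution function of $\nu_{A-\zeta/2,\,\zeta/8}$. Its mass lies after the first component of $\tau_0$, and before both $\tau_1$ and $\nu_{M,1}$. For a density $\tau$ on $(T,\infty)$ and $q\in[0,1]$, define

$$p_x^\tau=(1-\alpha(x))p_x+\alpha(x)\big[(1-\lambda)\nu_{1/2,\,1/4}+\lambda\tau\big],\qquad L_x^q=L_x\,(1-qN).$$

Let $h_x(\tau,q)$ be the resulting density of $(Z,\delta)$. On $\{Z\le T\}$ it does not depend on $(\tau,q)$. On $\{Z>T\}$ it is $\alpha(x)\lambda L_x(T)$ times the density generated by the lifetime density $\tau$ and the censoring survival function $1-qN$.

*Step 2: the law $Q$.* Let $Q$ use $\tau_Q=(\tau_0+\nu_{M,1})/2$ and $q_Q=1/(1+e)$ at every $x$. Its regression function is $1+\alpha\lambda(M-A)/2=1+\rho$, and $Q\in\mathcal R_b$. Furthermore,

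$$h_x(\tau_Q,q_Q)=\tfrac12h_x(\tau_0,0)+\tfrac12h_x(\tau_1,1). \tag{B.5}$$

Indeed, apart from the common factor, each side consists beyond $T$ of the same three parts. These are early deaths of mass $(1-e)/2$, censorings of mass $1/2$ distributed as $N$, and deaths of mass $e/2$ distributed as $\nu_{M,1}$.

*Step 3: members of $O$.* Let $s,s_1:[0,1]\to[0,1]$ be smooth, with $s=1$ wherever $s_1>0$. Let $P'$ use, at $x$,

$$\tau=(1-s(x))\tau_0+s(x)\tau_1,\qquad q=(1-w)s_1(x).$$

We claim that $P'\in O$ for all large $M$, whatever $w$, $s$ and $s_1$ are.

The law $P'$ is smooth, has $L'>0$, has a finite horizon, and has regression function $1$. Also $L'=L$ on $[0,T]$ and $\|p_x'-p_x\|\le2\alpha(x)$. On $[0,T]$,

$$p_x'-p_x=\alpha(x)\big[(1-\lambda)\nu_{1/2,\,1/4}-p_x\big],$$

which is $O(1/M)$ in $C^r$.

Beyond $A+1$ the density $\tau$ has mass at most $e\le\overline S(M+1)$, and beyond $M+1$ it has none. Therefore

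$$\frac{S_x'(y)}{\overline S(y)}\le\frac{S_x(y)}{\overline S(y)}+\frac{\alpha(x)}{\overline S(A+1)},\qquad y\ge2.$$

For the variance, put $W_x(t)=\min_a\int_t^\infty(y-a)^2p_x(y)\,dy$. Differentiation gives $-\partial_tW_x=p_x[\int_t^\infty S_x]^2/S_x^2$. By (5.1) and Fubini's theorem,

$$\sigma^2(x)=W_x(0)+\int_0^\infty W_x\,d(1/L_x).$$

Let $W_x'$ denote the same function for $P'$. For $t\le T$, a minimizing $a$ for $P$ lies in $[0,T]$, so $W_x'(t)\le W_x(t)+\alpha(x)(A^2+2)$. Beyond $T$, the function $L_x'$ varies only if $s_1(x)>0$. In that case $\tau=\tau_1$, so $W_x'\le\alpha(x)w^2$ there, while $1/L_x'\le1/[wL_x(T)]$. Altogether,

$$\sigma'^2(x)\le\sigma^2(x)+\alpha(x)(A^2+3)/L_x(T).$$

Since $\sup_x\alpha(x)=O(1/M)$ and $\min_xL_x(T)>0$, the claim follows. Fix such an $M$, and with it $Q$.

*Step 4: imitation.* Fix $n$ and $\phi$. Divide $[0,1]$ into $2m$ equal intervals, and use $h_x(\tau_0,0)$ and $h_x(\tau_1,1)$ on alternate intervals. The second of these densities does not depend on $w$. By (B.5) and Proposition A.1, the expectation of $\phi$ tends to $E_Q\phi$ as $m\to\infty$.

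For fixed $m$, choose $s$ and $s_1$ as in Step 3, both equal to the indicator of the even-numbered intervals outside a set of small measure. Choose $w$ small. Since $\|h_x(\tau_1,1-w)-h_x(\tau_1,1)\|\le2w$, the data distribution of the resulting $P'\in O$ is as close as we please in $L^1$ to the alternating one. Thus $O$ imitates $Q$. □
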